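# How Fresh Can K Copies Be? Age–Latency Limits of Reader–Writer Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how timely a shared memory can be when it holds at most $K$ copies of a status update and any synchronization primitive may be used. There is one writer with a fixed write time. Read requests are Poisson with i.i.d. read times of finite mean, and a restarted read takes its full time again. For every read-time distribution and every weighting of age against latency, we determine the optimal high-load cost up to a factor polynomial in $K$ and an additive write time. The lower bound covers primitives that know the future. The upper bound uses *nested leases*, whose readers take no locks and need not know their read times.

We also determine, at every load and up to factors depending only on $K$, the best sum of age and latency under Read-Copy-Update (RCU) and under locks that ignore read times. In this sense a lock is worth one copy. For power-law read times of index $\alpha$, such locks can keep average age and latency finite exactly when $\alpha>1+1/K$. Over all primitives, and at every load, the critical index is $2/\varphi_K$, where $\varphi_K$ is the $K$-step Fibonacci constant. Thus index $1+\epsilon$ requires about $1/\epsilon$ copies under RCU or such locks, but only $\log_2(1/\epsilon)+O(1)$ copies under the best primitive.

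## I. Introduction

A status update often passes through shared memory on its way to a monitor. A forwarding table holds the latest address of a mobile terminal, for example, and a map holds the latest view of a robot's surroundings. A writer refreshes the stored object while many readers use it. A synchronization primitive keeps their operations consistent, and in doing so it determines how old the returned data are.

Ramani, Chen and Yates [1] evaluated this effect using Age of Information (AoI) [2]. They compared Read-Copy-Update (RCU) with a Readers-Writer lock (RWL) in an exponential model and found that either can be fresher. They also identified three obstacles to a general answer:

- Their analysis becomes intractable without exponential times.
- There are too many possible reader and writer behaviours to examine one at a time.
- The trade-off between age and latency is not understood.

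Their later work [3] added memory use to the picture, but placed no cap on the number of copies.

In this work we cap the number of copies and optimize over all primitives, for general read times. The difficulty comes from long reads. A copy must remain unchanged while a long read uses it, which leaves fewer copies to carry fresh data to everyone else. RCU and RWL let a long read occupy whichever copy it happens to meet. We show that gathering long reads onto a few long-lived versions can reduce the required number of copies exponentially. We also show that a fixed timetable does this nearly as well as any primitive can at high load.

## II. System Model

### A. Shared Memory with K Slots

The memory has $K$ *slots*, each holding one version of an object. A write begun at time $u$ destroys the contents of one slot. At time $u+w$ it publishes there a version with time-stamp $u$. The write time $w>0$ is fixed, writes do not overlap, and the writer may start at time $-w$.

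Requests arrive on $[0,\infty)$ as a rate $\lambda$ Poisson process. Request $i$ arrives at time $a_i$ and has read time $S_i>0$. The $S_i$ are i.i.d. copies of $S$, independent of the arrivals, with $E[S]<\infty$. We write
$$X=S+w,\qquad X_i=S_i+w,\qquad \bar F(x)=P[X>x].$$

A request is served by reading one version without interruption for time $S_i$. If that version has time-stamp $u_i$ and the read completes at time $c_i$, then
$$c_i-S_i\ge\max\{a_i,\,u_i+w\},\quad\text{and no write to its slot begins in }(u_i,c_i). \tag{1}$$
Any number of reads may share a version. Request $i$ has *age* $c_i-u_i\ge X_i$ and *latency* $c_i-a_i\ge S_i$, both infinite if it is never served. The averages are
$$\Delta=\limsup_{T\to\infty}\frac{1}{\lambda T}E\sum_{a_i\le T}(c_i-u_i),\qquad D=\limsup_{T\to\infty}\frac{1}{\lambda T}E\sum_{a_i\le T}(c_i-a_i).$$

A *primitive* is any rule for scheduling writes and reads that obeys (1). It may block, randomize, restart reads, serve old versions, or use knowledge of all future requests. For a weight $\theta>0$, let $J_K(\lambda,\theta)$ be the infimum of $D+\theta\Delta$ over all primitives with $K$ slots.

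### B. Model Assumptions

As in [3], reads run concurrently and the writer can obtain a fresh update whenever it wishes. As in [4], age is averaged over the returned reads. This differs from the time-average monitor age in [1], but it governs the addressing errors studied there. If a terminal moves as an independent rate $\hat\lambda$ Poisson process, then a lookup of age $A$ is outdated with probability $1-e^{-\hat\lambda A}$.

Every version occupies a whole slot. The read time is a property of the request, such as the size of a query, so a restarted read needs the same time $S_i$ again. Inspecting time-stamps and abandoning a read take no time.

### C. Paper Outline and Contributions

Section III describes the primitives and earlier work. Section IV states and proves three theorems. Theorem 1 characterizes $J_K(\lambda,\theta)$ at high load. Theorem 2 characterizes RCU and conventional locks at every load. Theorem 3 identifies the critical tail index for each class of primitives. Section V evaluates these results in examples.

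## III. Overview of Synchronization Primitives

### A. RCU, RWL and Blind Primitives

We call a primitive *blind* if $S_i$ is independent of $(a_i,u_i)$ for every $i$. This includes every primitive that learns a read time only by running the read and never restarts a read. A blind primitive may still react to slow reads in progress.

Under RCU [5], a request starts at once on the *current* version, meaning the one most recently published. The writer may follow any causal policy, but it overwrites neither the current version nor a version being read. RCU is blind. In *greedy RCU*, the writer starts at time $-w$ and writes whenever these rules permit.

An RWL [6] makes readers wait for the writer. We use the following $K$-slot form, called the *gated lock*. From time $0$, the writer starts a write whenever it is idle and some slot has no reader. Each request waits for the first write that begins after its arrival and reads that version upon publication. The gated lock is blind. For $K=1$ it is an RWL that alternates write and read phases.

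### B. Nested Leases

A *window* is a time interval $[u,v)$. Its first $\min\{w,v-u\}$ time units form its *head*, and the rest is its *body*. A *timetable of depth $k\ge1$* on an interval is a partition into windows, together with a timetable of depth $k-1$ on each nonempty body. A timetable of depth $0$ has no windows.

The writer follows a fixed timetable of depth at most $K$ on $[0,\infty)$. Windows in the $j$th layer use slot $j$. If a window has a nonempty body, the writer writes during its head, and the resulting version *expires* when the window ends. Heads are disjoint, so one writer suffices. No version is overwritten before it expires.

A request arriving at time $a$ uses the following rules.

- **Basic rule.** When idle, wait for the next publication and read that version. If it expires before the read completes, become idle again.
- **Fallback rule** (optional, with weight $\theta$). At each time $a+B$ with $B=w,2w,4w,\ldots$, consider the published, unexpired versions with time-stamps in $[a-B/\theta,\,a]$. If there are any, restart on the oldest, unless already reading it.

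Neither rule uses the read time. Readers may wait and retry, but they never delay the writer or each other.

### C. Background

The closest works are [1], its experimental companion [7], and [3]. These evaluate particular primitives. In [3], the mean number of RCU copies is bounded for exponential read times. Tomsic et al. [8] prove impossibility results relating consistency, delay and freshness of distributed reads. Ben-David et al. [9] bound delay and memory in multiversion systems that retain the versions still in use. To our knowledge, no earlier work gives matching bounds on age and latency over all primitives with $K$ copies.

The ingredients of nested leases are classical. Readers that retry after an overwrite appear in Lamport [10] and, with several buffers, in Kopetz and Reisinger [11]. Leases are due to Gray and Cheriton [12]. Restarts with a persistent job size are analyzed in [13], and Harchol-Balter [14] uses restarts to separate jobs of unknown size. Our ordering of windows resembles the restart sequence of Luby et al. [15], and our one-slot formula resembles the square-root rule for broadcast cycles [16].

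The one-slot gated lock is a gated infinite-server queue [17]. Theorem 2 follows the principle, familiar from multiserver queues [18], [19], that large delays arise when several large jobs block the servers at once.

## IV. AoI Evaluation of Synchronization Primitives

### A. Main Results

Fix $0<\theta\le1$. Starting from $V_0(t)=t$, define for $k\ge1$
$$\Phi_{k-1}(\sigma)=\sigma V_{k-1}(\theta\sigma),\qquad g_k(x)=\min_{\sigma\ge0}\Big\{\bar F(\sigma)+\frac{\Phi_{k-1}(\sigma)}{x^2}\Big\}, \tag{2}$$
$$V_k(t)=\min_{0\le\tau\le t}\Big\{V_{k-1}(\theta\tau)+\int_\tau^t g_k(x)\,dx\Big\}. \tag{3}$$
Let $V_k(\infty)=\lim_{t\to\infty}V_k(t)$.

To interpret (2), suppose that one slot is frozen for time $\sigma$ once every $x$ time units. A fraction $\bar F(\sigma)$ of the requests do not fit in such a window. For a fraction $\sigma/x$ of the time, only $k-1$ slots can be refreshed. In (3), $\tau$ is the length of the windows that fill the remaining time.

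**Theorem 1.** *Let $K\ge1$ and $0<\theta\le1$.*

*(a) If $V_K(\infty)<\infty$, there is a timetable, independent of $\lambda$, for which nested leases with fallback achieve*
$$D+\theta\Delta\le 288\,V_K(\infty)+600K\,E[X].$$
*If $\theta=1$, the basic rule alone gives every request its least possible age $X_i$, with $D\le 24V_K(\infty)+50K\,E[X]$.*

*(b) For all $\lambda,t>0$, every primitive with $K$ slots satisfies*
$$D+\theta\Delta+w\ \ge\ \frac{V_K(t)}{44(3K+1)^4}-\frac{6\ln^2(3+\lambda t/\theta)}{\lambda}.$$

Every primitive has $D+w\ge E[X]$. Letting $\lambda\to\infty$ and then $t\to\infty$ therefore gives, for every read-time distribution,
$$\frac{E[X]+V_K(\infty)}{45(3K+1)^4}\ \le\ w+\liminf_{\lambda\to\infty}J_K(\lambda,\theta)\ \le\ w+\sup_\lambda J_K(\lambda,\theta)\ \le\ 601K\big(E[X]+V_K(\infty)\big). \tag{4}$$
Weights $\theta>1$ need no separate treatment. We have $D+\theta\Delta=(D+\Delta)+(\theta-1)\Delta$, and the basic rule minimizes $\Delta$ exactly.

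For blind primitives, define
$$\rho(x)=\lambda E[(S-x)^+],\qquad R_K=\int_0^\infty\min\{1,\rho(x)\}^K\,dx.$$

**Theorem 2.** *For each $K\ge1$ there is $\kappa_K>0$ such that the following hold for every $\lambda$, $w$ and read-time distribution.*

*(a) Every blind primitive with $K$ slots, and every RCU primitive with $K+1$ slots, has $D+\Delta\ge\kappa_K(E[X]+R_K)$.*

*(b) The gated lock with $K$ slots has $D+\Delta\le18(E[X]+R_K)$. Greedy RCU with $K+1$ slots has $D+\Delta\le2(E[X]+R_K)$.*

Finally, let $\alpha_K\in(1,2]$ be the root of
$$\frac{\alpha}{2}+\Big(\frac{\alpha}{2}\Big)^2+\cdots+\Big(\frac{\alpha}{2}\Big)^K=1. \tag{5}$$
Then $\varphi_K=2/\alpha_K$ is the growth rate of the $K$-step Fibonacci sequence. In particular, $\varphi_2$ is the golden ratio.

**Theorem 3.** *Fix $K\ge1$ and $w>0$. The following hold for every $\lambda>0$.*

*(a) There is one $K$-slot timetable under which the basic rule gives $\Delta=E[X]$ and a finite $D$, independent of $\lambda$, for every distribution with $E[S^\alpha]<\infty$ for some $\alpha>\alpha_K$.*

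*(b) If $P[S>x]=\Omega(x^{-\alpha})$ for some $\alpha<\alpha_K$, then every primitive with $K$ slots has $D+\Delta=\infty$.*

*(c) Suppose $P[S>x]=\Theta(x^{-\alpha})$. Some blind primitive with $K$ slots has $D+\Delta<\infty$ if and only if $\alpha>1+1/K$. The same holds for RCU with $K+1$ slots.*

We first record some properties of (2) and (3).

**Lemma 1.** *Each $V_k$ is nondecreasing, $1$-Lipschitz and positive on $(0,\infty)$. Each $g_k$ is nonincreasing with values in $(0,1]$. The minimum in (2) is attained, and any choice $\sigma_k(x)$ of minimizers is nondecreasing in $x$. If $\theta=1$, then $V_k(t)=\int_0^tg_k$.*

*Proof.* Assume the claims for $V_{k-1}$. Then $\Phi_{k-1}$ is continuous, strictly increasing and unbounded. Since $\bar F$ is lower semicontinuous, the minimum in (2) is attained. It is positive, nonincreasing in $x$, and at most $\bar F(0)=1$.

For $x<y$, adding the two optimality inequalities gives
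$$\big(\Phi_{k-1}(\sigma_k(x))-\Phi_{k-1}(\sigma_k(y))\big)(x^{-2}-y^{-2})\le0,$$
so $\sigma_k(x)\le\sigma_k(y)$.

Positivity of $V_k$ follows from (3). Let $t<t'$. Using the minimizer for $t$ at $t'$ gives $V_k(t')\le V_k(t)+t'-t$. If $\tau'$ is a minimizer for $t'$, using $\min\{\tau',t\}$ at $t$ gives $V_k(t)\le V_k(t')$.

For $\theta=1$, put $g_0=1$. If $V_{k-1}(t)=\int_0^t g_{k-1}$ and $g_k\le g_{k-1}$, then $\tau=0$ is optimal in (3). Hence $V_k\le V_{k-1}$ and $g_{k+1}\le g_k$, which continues the induction. ∎

### B. Nested Leases: Age Analysis

Consider a timetable on an interval of length $L\le\infty$. Starting at the end of an outermost window, measure the time until an outermost window of length at least $x$ begins, or until the interval ends if none does. Let $G(x)$ be the supremum of this time over all such starting points.

Define the *overhead* $r(a,x)$ at time $a$ to be $\theta L$ at depth $0$. At positive depth, let
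$$r(a,x)=\min\{\theta L,\ G(x)+r'(a,x)\}. \tag{6}$$
Here $r'(a,x)=0$ if $a$ lies in the head of an outermost window. Otherwise $r'$ is the overhead of the timetable on the body containing $a$.

**Lemma 2.** *Consider a timetable on $[0,\infty)$ and a request with arrival time $a$ and $r=r(a,X)<\infty$. If $\theta=1$, the basic rule gives age $X$ and latency at most $r+2X$. For any $\theta\le1$, with fallback, latency plus $\theta$ times age is at most $12(r+2X)$.*

*Proof.* Call the windows $I_1\supset I_2\supset\cdots$ that contain $a$ the *ancestors*. Let $G_i$ be the value of $G(X)$ for the partition to which $I_i$ belongs. Unrolling (6) gives an index $j\ge1$ with
$$r=G_1+\cdots+G_j+\theta b,$$
where $b$ is the length of the body of $I_j$ if $a$ lies in that body, and $b=0$ if $a$ lies in its head.

We use the following observation.

> (∗) A reader that is idle when $I_i$ ends, and then makes no fallback restart, completes within a further time $G_1+\cdots+G_i+X$.

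Indeed, a window is published before the windows nested in it, so the reader tries the windows that follow $I_i$ in its partition, in order. Within time $G_i$ it reaches the start of a window of length at least $X$, or the end of $I_{i-1}$. In the first case it completes $X$ later. In the second case we repeat the argument. For $i=1$ only the first case is possible.

*Basic rule, $\theta=1$.* Every attempt starts at a publication, so the age is $X$. Until $I_j$ ends, the reader uses only $I_j$ or windows nested in it. It is therefore finished or idle when $I_j$ ends. If $a$ lies in the body, that time is at most $a+b$. If $a$ lies in the head, then either the read succeeds on $I_j$ or $|I_j|<X$. Now (∗) gives latency at most $r+2X$.

*Fallback.* Let $a+B$ be the first check time with $B\ge r+2X$, so that $B<2(r+2X)$. Suppose the request is unfinished at $a+B$. Only ancestors are eligible for fallback. The start $u$ of $I_j$ satisfies $\theta(a-u)\le w+r\le B$, so $I_j$ is eligible unless it has ended. There are two cases.

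1. *Some ancestor is eligible.* After the check, the reader is on some $I_i$ with $i\le j$. Within time $X$ it completes or $I_i$ ends. By (∗) it completes by $a+2B$, the time of the next check.
2. *No ancestor is eligible.* Then $I_j$ has ended. Let $z\le a+B$ be the last time at which an ancestor ended. This is the end of some $I_i$ with $i\le j$. The reader is on no ancestor during $(z,a+B]$, since that ancestor would still be eligible. Thus it was idle at $z$ and has used only the basic rule since. By (∗) it completes by $z+B\le a+2B$.

The latency is thus at most $4(r+2X)$. If the successful attempt began at a publication, the age is $X$. Otherwise it began at a check $a+B'$, on a version with time-stamp $u'$ satisfying $\theta(a-u')\le B'$. In that case $\theta$ times the age is at most twice the latency. ∎

**Lemma 3.** *For every $k\ge0$ and $0<L<\infty$, there is a depth-$k$ timetable on an interval of length $L$ for which the average over $a$ of $E[r(a,X)]$ is at most*
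$$24V_k(\theta L)+48k\,E[X].$$
*If $V_k(\infty)<\infty$, the same bound holds for $L=\infty$, with depth at most $k$ and the limsup time average.*

*Proof.* We use induction on $k$. The case $k=0$ is immediate. Let $k\ge1$ and first take $L<\infty$. Put $t=\theta L$, let $\tau$ attain (3), and put $p=\max\{\tau,w\}$.

*Window lengths.* Consider the grid $\{L,L/2,L/4,\ldots\}$, and let $x_*$ be its largest point not exceeding $t$. All sums over $x$ below run over this grid. Call $x$ *active* if $8p\le x\le t$, and for active $x$ put $s(x)=\sigma_k(x/4)$. Define
$$\ell(x)=\begin{cases}\max\{p,s(x)\},&x\text{ active},\\ p,&x\le t\text{ and not active},\\ \ell(x_*),&x>t.\end{cases}$$
By Lemma 1, $\ell$ is nondecreasing. Let $x_0$ be the largest grid point for which
$$d:=\sum_{x\ge x_0}\ell(x)/x\ge1,$$
and write $x_j=2^jx_0$ and $L=x_n$. If $n\ge1$, the terms with $x>x_0$ sum to less than $1$. Since $\ell(x_0)/x_0\le2\ell(x_1)/x_1$, we then have $d\le3$.

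*Window order.* For $i=1,\ldots,2^{n+1}-1$, give the $i$th window *level* $j$, where $2^j$ is the largest power of two dividing $i$, and length $\ell(x_j)$. Level $j$ occurs $L/x_j$ times, so the total length is $Ld\ge L$. Keep the last $L$ time units of this sequence, shortening the first remaining window if necessary. Give each nonempty body the timetable supplied by the induction hypothesis.

*The term $G$.* If $n=0$, there is one window and $G=0$. Otherwise, a run of consecutive windows of level at most $j$ has length at most
$$\sum_{i\le j}2^{j-i}\ell(x_i)\le dx_j\le3x_j.$$
Thus $G(X)\le3x_j$, where $j$ is the largest level with $\ell(x_j)<X$, and $G(X)=0$ if there is no such level. If $x_j>t$, then $X>\ell(x_*)$, and we use $t\le2x_*$ instead. In all cases,
$$E[\min\{t,G(X)\}]\le3\sum_{x\le t}x\bar F(\ell(x))\le48E[X]+3\sum_{x\text{ active}}x\bar F(s(x)). \tag{7}$$
The last step holds because the inactive points $x\le t$ sum to at most $16p$, and $p\bar F(p)\le E[X]$.

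*The term $r'$.* By induction, the integral of $E[r'(a,X)]$ over a body of length $b$ is at most $24\Phi_{k-1}(b)+48(k-1)E[X]\,b$. A window with $\ell(x)=p$ has $b\le\tau$. Any other window with $x\le t$ has $x$ active and $b\le s(x)$. The windows with $x>t$ obey the same bounds as those of $x_*$, and there are fewer than $L/x_*$ of them. Hence the average of $E[r']$ is at most
$$24V_{k-1}(\theta\tau)+48(k-1)E[X]+48\sum_{x\text{ active}}\frac{\Phi_{k-1}(s(x))}{x}. \tag{8}$$

For active $x$, the terms in (7) and (8) add up to
$$3x\Big(\bar F(s(x))+\frac{16\,\Phi_{k-1}(s(x))}{x^2}\Big)=3x\,g_k(x/4)\le24\int_{x/8}^{x/4}g_k.$$
These intervals of integration do not overlap and lie in $[\tau,t]$. Since $r\le\min\{t,G\}+r'$, the claim for finite $L$ follows from (3).

*The case $L=\infty$.* If the minimizers in (3) tend to infinity with $t$, then $V_{k-1}(\infty)\le V_k(\infty)$ and the induction hypothesis applies directly. Otherwise a subsequential limit $\tau$ satisfies
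$$V_{k-1}(\theta\tau)+\int_\tau^\infty g_k\le V_k(\infty).$$
Use this $\tau$, the grid of all powers of two, and $t=\infty$. The estimate above shows that $\sum_{x\text{ active}}\Phi_{k-1}(s(x))/x$ converges. Since $\Phi_{k-1}(s)\ge sV_{k-1}(\theta p)$ for $s\ge p$, so does $\sum_{x\ge1}\ell(x)/x$. Thus $x_0$ exists and $1\le d\le3$.

Use the windows $i=1,2,\ldots$ without truncation. Among the first $N$ windows, level $j$ occurs at most $N2^{-j}$ times, and asymptotically $N2^{-j-1}$ times. By dominated convergence their total length is asymptotic to $Nx_0d/2$. Level $j$ therefore occurs at rate $1/(dx_j)\le1/x_j$. The bound (7) is unchanged, and dominated convergence gives (8) for the limsup average. ∎

*Proof of Theorem 1(a).* The timetable is deterministic and readers do not interact. By Campbell's formula, averages over requests equal averages over the arrival time. By Lemma 3, the average of $r+2X$ is at most $24V_K(\infty)+50K\,E[X]$. Lemma 2 completes the proof. ∎

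### C. Arbitrary Primitives: Lower Bound

A primitive may adapt its writes to the requests. We therefore need a count of requests that holds in all intervals at once. Fix a time block of length $T_0$ and put $\Lambda=\ln(3+\lambda T_0)$. Let $Z$ be the least nonnegative number such that
$$\#\{i:a_i\in H,\ X_i>\sigma\}\ \ge\ \tfrac12\lambda|H|\bar F(\sigma)-Z \tag{9}$$
for all $\sigma\ge0$ and all open intervals $H$ in the block.

**Lemma 4.** $E[Z]\le\frac92\Lambda$.

*Proof.* Generate $X_i$ from a uniform variable $U_i$ so that $X_i>\sigma$ exactly when $U_i<\bar F(\sigma)$. The points $(a_i,U_i)$ form a homogeneous Poisson process, and (9) counts them in the box $H\times(0,\bar F(\sigma))$.

Divide both axes into $n=\lceil\lambda T_0\rceil$ equal parts. Each box contains a grid box of the same form, possibly empty, whose mean count is smaller by at most $3$. There are at most $(n+1)^3$ such grid boxes.

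A Poisson count $N$ of mean $\nu$ satisfies $E[e^{\nu/2-N}]=e^{\nu(1/e-1/2)}\le1$. By Jensen's inequality, the expected maximum of $\nu/2-N$ over the grid boxes is at most $3\ln(n+1)$. Hence $E[Z]\le3\Lambda+3/2\le\frac92\Lambda$. ∎

The next lemma holds on each sample path. Put
$$m=3K+1,\qquad\varepsilon=\frac{(1+Z)\Lambda}{\lambda},\qquad e_i=\max\{X_i,\ c_i-a_i,\ \theta(c_i-u_i)\}.$$
For an open interval $I$ in the block, define
$$M(I)=\varepsilon+\frac1{\lambda|I|}\sum_{a_i\in I}e_i.$$
Call $I$ *$k$-free* if the writes that begin in $I$ involve at most $k$ different slots.

**Lemma 5.** *Let $A_0=32m^3$ and $A_k=(1+1/K)A_{k-1}+32m^3$. Every $k$-free interval $I$ in the block satisfies*
$$V_k(m\theta|I|)\le A_kM(I).$$

*Proof.* Write $L=|I|$ and $M=M(I)$.

If $k=0$, no time-stamp lies in $I$. Each request in the middle half of $I$ then has age or latency at least $L/4$, so $e_i\ge\theta L/4$. By (9) there are at least $\lambda L/4-Z$ such requests. Hence $M\ge\theta L/16$, which suffices.

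Now let $k\ge1$.

*Step 1: Decomposing $I$.* Choose $I_1,I_2,\ldots$ greedily, with $I_n$ a longest $(k-1)$-free open subinterval of $I$ disjoint from the earlier ones. Only finitely many writes begin in $I$, and the intervals between them are $0$-free. Every $I_n$ has its endpoints at write starts or at ends of $I$. The process therefore stops, with lengths $\ell_1\ge\ell_2\ge\cdots$ that sum to $L$. Put $\ell_n=0$ for later indices. The induction hypothesis gives
$$\sum_n\ell_nV_{k-1}(m\theta\ell_n)\le A_{k-1}LM. \tag{10}$$
Let $n_*$ be the first index with $\ell_1+\cdots+\ell_{n_*}\ge(1-1/m)L$, and put $\ell_*=\ell_{n_*}>0$. Keeping only the first $n_*$ terms of (10) yields
$$V_{k-1}(m\theta\ell_*)\le\frac{m}{m-1}A_{k-1}M. \tag{11}$$

*Step 2: Counting costly requests.* Put $h=L/(8m)$. For $0<x\le\theta h$, let
$$n=n(x)=\min\{n_*,\lceil h/x\rceil\}.$$
Let $H_x$ be the set of points of $I$ that are farther than $h$ from both ends of $I$ and farther than $x$ from each of $I_1,\ldots,I_{n-1}$. It consists of at most $n\le2h/x$ open intervals, and
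$$|H_x|\ge L/m-2h-2x(n-1)\ge4h.$$

We claim that every request with $a_i\in H_x$ and $X_i>\ell_n$ has $e_i>x$. Suppose instead that $e_i\le x$. Its latency is at most $x\le h$ and its age is at most $x/\theta\le h$, so $[u_i,c_i]\subset I$. Its slot is thus one of the at most $k$ slots written in $I$. By (1), no write to that slot begins in $(c_i-X_i,c_i)$, so this interval is $(k-1)$-free. It also lies within distance $x$ of $a_i$, so it avoids $I_1,\ldots,I_{n-1}$. The greedy choice then forces $X_i\le\ell_n$, a contradiction.

Let $N(x)$ count the requests in $I$ with $e_i>x$. Applying (9) to each component of $H_x$ gives
$$N(x)\ge2\lambda h\bar F(\ell_{n(x)})-2hZ/x.$$
We use this for $x>1/\lambda$, and $\bar F\le1$ for smaller $x$. Since $\int_0^\infty N(x)\,dx=\lambda L(M-\varepsilon)$, we obtain
$$\int_0^{\theta h}\bar F(\ell_{n(x)})\,dx\le\frac1\lambda+4m(M-\varepsilon)+\frac{Z\Lambda}{\lambda}\le4mM. \tag{12}$$

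*Step 3: Bounding $V_k$.* If $\ell_*\ge\theta L$, take $\tau=m\theta L$ in (3). Then $V_k(m\theta L)\le V_{k-1}(m\theta\ell_*)$, and (11) suffices.

Otherwise take $\tau=m\ell_*$. For $y\le m\theta L$, bound $g_k(y)$ by choosing $\sigma=\ell_{n(x)}$ in (2), where $x=y/(8m^2)\le\theta h$. This choice equals $\max\{\ell_*,\ell_{\lceil mL/y\rceil}\}$. Therefore
$$\begin{aligned}V_k(m\theta L)\le{}&V_{k-1}(m\theta\ell_*)+8m^2\int_0^{\theta h}\bar F(\ell_{n(x)})\,dx\\&+\int_{m\ell_*}^\infty\frac{\Phi_{k-1}(\ell_*)}{y^2}\,dy+\int_0^\infty\frac{\Phi_{k-1}(\ell_{\lceil mL/y\rceil})}{y^2}\,dy.\end{aligned}$$
The last two integrals equal $V_{k-1}(\theta\ell_*)/m$ and $\sum_n\Phi_{k-1}(\ell_n)/(mL)$ respectively. By (10), (11) and (12),
$$V_k(m\theta L)\le\Big(\frac{m}{m-1}+\frac1{m-1}+\frac1m\Big)A_{k-1}M+32m^3M.$$
The factor in parentheses is at most $1+3/(m-1)=1+1/K$. ∎

*Proof of Theorem 1(b).* Divide time into blocks of length $T_0=t/\theta$. Each block is $K$-free, and
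$$A_K\le32m^3(K+1)(1+1/K)^K\le44m^4.$$
Lemma 4 gives $E[\varepsilon]\le6\Lambda^2/\lambda$. By Lemma 5, the requests of each block satisfy
$$\frac1{\lambda T_0}E\sum e_i\ \ge\ \frac{V_K(t)}{44m^4}-\frac{6\Lambda^2}{\lambda}.$$
Finally, $e_i\le w+(c_i-a_i)+\theta(c_i-u_i)$. Averaging over blocks proves the claim. ∎

### D. RCU and RWL: Age Analysis

*Proof of Theorem 2(a).* Fix $t\ge1/\lambda$. Call request $i$ *displaced* if $|a_i-u_i|>t/2$. Let $q_T(t)$ be the expected number of displaced requests arriving in $[0,T]$, divided by $\lambda T$.

Relative to an observation time $z$, describe a request by its lag $y=z-a_i$ and its read time $s$. For $n\ge0$, let *stripe* $n$ be the set of lags $[2nt,(2n+1)t)$. We define $K+2$ disjoint regions of pairs $(y,s)$.

- Two *probe* regions consist of lag intervals of length $1/\lambda$ in stripes $0$ and $1$, with any read time. Each has mean count $1$.
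- For $j=1,\ldots,K$, *long* region $j$ consists of the pairs with $s>y+t$ and $y$ in one of the stripes $j+1,\ j+1+K,\ j+1+2K,\ldots$

Since $P[S>y+t]$ is nonincreasing in $y$, each long region has mean count at least
$$\frac{\lambda}{2K}\int_{2(K+1)t}^\infty P[S>y+t]\,dy=\frac{\rho((2K+3)t)}{2K}.$$
Truncate each long region to a bounded range of lags so that its mean count is
$$b=\frac{\min\{1,\rho((2K+3)t)\}}{4K}.$$
For all large $z$, the regions lie within positive time. They are then all occupied with probability $(1-e^{-1})^2(1-e^{-b})^K\ge\frac14(b/2)^K$.

On this event, choose one request from each region. At least one is displaced. Otherwise, since their arrivals are more than $t$ apart, their time-stamps are distinct and ordered as their arrivals. Let $u\le z+t/2$ be the time-stamp of the probe in stripe $0$. The $K$ long requests complete after $z+t$, so by (1) they protect $K$ different slots at time $u$. With $K$ slots, the write at $u$ is impossible. Under RCU, the current version at time $u$ is at least as new as that of the probe in stripe $1$. It protects one more slot, so the write is impossible with $K+1$ slots.

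Let $\psi(s)$ be the total length of the lags $y$ for which $(y,s)$ lies in a region. Then $\lambda E[\psi(S)]=2+Kb\le3$. Integrating over $z\in[0,T]$ and using blindness gives
$$\tfrac14(b/2)^K\,(T-O(1))\le E\sum_{a_i\le T}\mathbf 1\{i\text{ displaced}\}\,\psi(S_i)\le3Tq_T(t).$$
The quantity $|a_i-u_i|$ is at most age plus latency. Fatou's lemma therefore gives
$$D+\Delta\ge\frac12\int_{1/\lambda}^\infty\liminf_{T\to\infty}q_T(t)\,dt\ge\frac{1}{24(2K+3)(8K)^K}\int_{(2K+3)/\lambda}^\infty\min\{1,\rho(x)\}^K\,dx.$$
Since $\rho\le\lambda E[S]$, the part of $R_K$ missing from this integral is at most $(2K+3)E[S]$. Together with $\Delta\ge E[X]$, this proves (a). ∎

*Proof of Theorem 2(b).* We use the fact that a Poisson variable of mean $\nu$ is at least $K$ with probability at most $\min\{1,\nu^K/K!\}$.

*Greedy RCU.* Suppose the current version at time $z$ was published before $z-w-x$. Then no write began between that publication and $z-w$. At time $z-w$, each of the other $K$ slots therefore had a reader that arrived before $z-w-x$. Reads start on arrival, so the number of such readers is Poisson with mean at most $\rho(x)$. The current version thus has expected age at most $2w+R_K$ at every time $z$. Hence $D=E[S]$ and $\Delta\le E[S]+2w+R_K$.

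*Gated lock.* Let writes begin at times $0=t_0<t_1<\cdots$, and put $Y_n=t_{n+1}-t_n$. Let $W(z)$ be the time from $z$ to the next write start. A request arriving at $z$ has age $X$ and latency $W(z)+X$. We bound $Q=\int_0^TW(z)\,dz$, which is finite almost surely.

Gaps with $Y_n=w$ contribute at most $wT$. If $Y_n>w$, every slot has a reader just before $t_{n+1}$. Thus each slot holds a version $j$, with $1\le j\le n$, that serves a request $i$ with
$$a_i\in(t_{j-1},t_j],\qquad t_j+X_i\ge t_{n+1}.$$

If one of these $K$ requests has $X_i\le Y_{j-1}/2$, charge the gap to its version $j$. The gaps charged to $j$ are disjoint and lie in $[t_j,t_j+Y_{j-1}/2]$, so they contribute at most $Y_{j-1}^2/8$. The gap $[t_{j-1},t_j]\subset[0,T]$ itself contributes $Y_{j-1}^2/2$. All charged gaps together therefore contribute at most $Q/4$.

Each remaining gap lies inside $[a_i,a_i+3X_i]$ for $K$ different requests. On such a gap $W(z)\le U(z)$, where $U(z)$ is the $K$th largest value of $(a_i+3X_i-z)^+$ over $a_i\le z$, or $0$ if there are fewer than $K$ values. For $x\ge3w$, the number of values above $x$ is Poisson with mean at most $3\rho(x/3-w)$. Since $3^K/K!\le9/2$,
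$$E[U(z)]\le3w+\tfrac{27}{2}R_K.$$
We have shown that $Q\le wT+Q/4+\int_0^TU(z)\,dz$. Hence $E[Q]/T\le\frac{16}3w+18R_K$. Adding $2E[X]$ proves the bound. ∎

### E. The Critical Tail Index

*Proof of Theorem 3.* Take $\theta=1$, so that $V_k(t)=\int_0^tg_k$. For $0<\alpha\le\alpha_K$, define
$$y_k=\frac{2}{1+\alpha/2+\cdots+(\alpha/2)^k},\qquad\text{so that}\qquad y_0=2,\quad y_k=\frac{2y_{k-1}}{y_{k-1}+\alpha}.$$
By (5), $y_k>1$ for $k<K$. If $\alpha<\alpha_K$, then also $y_K>1$. If $\alpha=\alpha_K$, then $y_K=1$ and hence $y_{K-1}=\alpha$.

Suppose that $\bar F(\sigma)=\Theta(\sigma^{-\alpha})$ and $\Phi_{k-1}(\sigma)=\Theta(\sigma^{y_{k-1}})$ as $\sigma\to\infty$. The two terms of (2) balance at $\sigma=x^{2/(y_{k-1}+\alpha)}$, so $g_k(x)=\Theta(x^{y_k-2})$. If $y_k>1$, integration gives
$$V_k(t)=\Theta(t^{y_k-1}),\qquad\Phi_k(t)=\Theta(t^{y_k}). \tag{13}$$
Since $\Phi_0(\sigma)=\sigma^2$, (13) holds by induction whenever $y_k>1$. As $V_k$ is monotone in $\bar F$, a one-sided bound on $\bar F$ gives the corresponding one-sided bound in (13).

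For (b), (13) gives $V_K(t)=\Omega(t^{y_K-1})$ with $y_K>1$. For each fixed $\lambda$, the bound of Theorem 1(b) tends to infinity with $t$.

For (a), put $\alpha=\alpha_K$ and design the timetable for a reference variable $X^\circ>w$ with tail $\Theta(x^{-\alpha}\ln^{-4}x)$. For this distribution, $\Phi_{K-1}(\sigma)=O(\sigma^\alpha)$. Choosing $\sigma^\alpha=x/\ln^2x$ in (2) gives $g_K(x)=O(1/(x\ln^2x))$. Thus $V_K(\infty)<\infty$, and Theorem 1(a) gives finite average latency for $X^\circ$.

Now let $S$ have a finite moment of order greater than $\alpha_K$. By Markov's inequality, $P[X>x]\le C\,P[X^\circ>x]$ for some $C$ and all $x$. Under the basic rule, the latency of a request is nondecreasing in its read time. The same timetable therefore gives an average latency at most $C$ times that for $X^\circ$.

For (c), we have $\rho(x)=\Theta(x^{1-\alpha})$. Thus $R_K<\infty$ exactly when $K(\alpha-1)>1$, and Theorem 2 applies. ∎

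## V. Numerical Results

Table I lists the critical indices from Theorem 3. Above the listed index, finite average age and latency are achievable at every load. Below it they are achievable at no load.

**Table I.** Critical tail index with $K$ slots.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| RCU | – | 2 | 1.5 | 1.333 | 1.25 | 1.2 |
| Best blind primitive | 2 | 1.5 | 1.333 | 1.25 | 1.2 | 1.167 |
| Best primitive, $\alpha_K$ | 2 | 1.236 | 1.087 | 1.038 | 1.017 | 1.008 |

At $\alpha=1.1$, RCU needs 12 slots, the best blind primitive needs 11, and nested leases need 3. At $\alpha=1.01$ the numbers are 102, 101 and 6.

In general, (5) gives $\alpha_K-1=(\alpha_K/2)^{K+1}$. Since $\alpha_K\le\alpha_2<2$ for $K\ge2$, the right side decays geometrically, and hence $\alpha_K-1\sim2^{-K-1}$. For index $1+\epsilon$, it follows that $\log_2(1/\epsilon)+O(1)$ slots are necessary and sufficient.

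The classes also separate for the exponential read times used in [1] and [3]. If $S$ has rate $\mu\le\lambda$, then
$$R_K=\frac{\ln(\lambda/\mu)+1/K}{\mu}.$$
With a fixed number of slots, $D+\Delta$ therefore grows at least logarithmically in the load under every blind primitive. By Theorem 3(a), leases on a single slot keep it bounded. More generally, $R_K\to\infty$ as $\lambda\to\infty$ whenever $S$ is unbounded.

For one slot, the trade-off in (4) has a closed form. Let $s_j=\min\{\sigma\ge0:\bar F(\sigma)\le4^{-j}\}$. By (2), $g_1(x)\le2\cdot4^{-j}$ when $x\ge\sqrt\theta\,2^js_j$, and $g_1(x)>4^{-j}$ for smaller $x$. Hence $\int_0^\infty g_1$ and $\sqrt\theta\int_0^\infty\bar F^{1/2}$ are both within absolute constant factors of $\sqrt\theta\sum_j2^{-j}s_j$. Taking $\sigma=x$ in (2) gives $\int_0^\tau g_1\le E[X]+\theta\tau$, so by (3),
$$V_1(\infty)\le\int_0^\infty g_1\le V_1(\infty)+E[X].$$
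For $0<\theta\le1$ we conclude, with absolute constants, that
$$w+\sup_\lambda J_1(\lambda,\theta)=\Theta\Big(E[X]+\sqrt\theta\int_0^\infty\sqrt{P[X>x]}\,dx\Big).$$

## VI. Conclusion

In the model studied here, the choice between a conventional lock and RCU is worth one copy of the data, up to factors depending on $K$. A larger gain comes from letting the version that serves a request depend on the length of its read. Nested leases obtain this dependence through expiry and retry. They attain the optimal critical tail index at every load. At high load they attain the optimal age–latency trade-off, up to a polynomial factor in $K$ and one write time.

Several questions remain. The constants in Theorem 1 are large, so the results describe scaling and do not rank implementations at moderate load. The bounds in (4) are matched only as $\lambda\to\infty$, and the pure power law with index exactly $\alpha_K$ is not settled at fixed load. Random write times, multiple writers and versions that share storage are outside the model.
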